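# Why One Contraction Suffices: A Short Proof of the Critic Bias Bounds in Multi-Constraint RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian methods for safe reinforcement learning (RL) can learn one critic for a multiplier-weighted mixture of signals, or one critic per signal. Yang, Huang and Wang (2026) bound the actor-gradient bias of both designs, and only the mixed-critic bound contains a term due to the moving multipliers. This paper gives a short, self-contained proof of both bounds. Above a fixed level, noise and target drift can be absorbed into the contraction factor of the root-mean-square critic error. The error is therefore at most the larger of that level and a product that tends to zero. The proof needs no comparison lemma, tuned Young inequality or auxiliary process. It gives explicit constants and uses weaker stepsize conditions than the original.

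## 1. Introduction

Agents that control physical systems must usually respect several limits at once. Constrained Markov decision processes (CMDPs) model such tasks (Altman, 2021), and Lagrangian actor–critic methods solve them by updating a policy, a vector of multipliers and one or more critics together. The critics then chase moving targets, and their lag biases the policy gradient.

Yang et al. (2026) relate this lag to the critic architecture. Let $\eta_t,\alpha_t,\beta_t$ be the critic, actor and dual stepsizes. Their main result, Theorem 4.7, bounds the limiting bias of a mixed critic by a multiple of $\limsup\alpha_t/\eta_t$ plus a multiple of $\limsup\beta_t/\eta_t$. Their Theorem 4.9 removes the second term for dedicated critics. Each proof derives an additive recursion for the mean error and passes it to a comparison lemma. The treatment of noise rests on a mean-square argument that is mentioned but not carried out (see Appendix C).

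We show that the additive recursion never has to be solved. Our contributions are: 1) a tracking lemma proved by one chain of inequalities; 2) a derivation of both bias theorems from that lemma, with the same explicit policy constant in each; and 3) the removal of square summability and timescale separation from the hypotheses, so that the bounds also hold when their right-hand sides are positive.

## 2. Related Work

Stochastic approximation with a moving target goes back to Dupač (1965), who used a recursion lemma of Chung (1954). Konda and Tsitsiklis (2003) study slowly varying linear systems of the kind that arise for critics. Madden et al. (2021) give sharp deterministic tracking bounds, and Cutler et al. (2023) give finite-time stochastic ones. Khodadadian (2026) separates drift from accumulated noise for deterministic affine maps and constant steps; here the maps depend on past noise through the actor. Chandak (2026) treats a fixed target in general norms, using averaged noise and auxiliary iterates.

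The shortest earlier route we know is that of Vlaski et al. (2020, Theorem 1). It splits the drift from the squared error by a weighted Young inequality, tunes the weight to the contraction rate, and sums the resulting recursion. With decreasing steps the sum is no longer geometric, so a Chung-type lemma is also needed. Our proof has neither the tuning step nor the summation step.

Two of our ideas have direct precedents. Wilson et al. (2019, Section 3.1), the closest in method, handle drift with the triangle inequality in $L^2$ and show inductively that an accuracy level assumed at the start is maintained. Contracting only above a threshold, expressed through a maximum, is the idea of Dvoretzky (1956) and Derman and Sacks (1959). We apply the threshold to the root-mean-square error, where it absorbs noise and drift together. A single inequality then shows both that the level is reached and that it is kept. We claim this simplification, not the drift-over-stepsize law itself.

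## 3. Problem Formulation

Consider a CMDP with discount $\gamma\in[0,1)$, reward $r$, costs $c_1,\dots,c_m$, policy $\pi_\theta$ and multipliers $\lambda\in\mathbb R^m_{\ge0}$. Critics are linear in features $\phi(z)$, where $z=(s,a)$. Let $(z,z')$ be a stationary transition under $\pi_\theta$. For each signal $x\in\{r,c_1,\dots,c_m\}$, the target $\omega^x(\theta)$ solves the projected Bellman equation $A(\theta)\omega^x(\theta)=b^x(\theta)$, where

$$A(\theta)=\mathbb E_\theta\big[\phi(z)(\phi(z)-\gamma\phi(z'))^\top\big],\qquad b^x(\theta)=\mathbb E_\theta[\phi(z)x(z)].$$

Write $A_t=A(\theta_t)$, and let $\mathcal F_t$ be the history at time $t$. The exact critic for the Lagrangian signal is

$$\omega_t^\star=\omega^r(\theta_t)-\sum_i\lambda_{t,i}\,\omega^{c_i}(\theta_t).$$

**Mixed-critic methods.** One vector is trained on the combined signal:

$$\omega_{t+1}=\omega_t+\eta_t(b_t-A_t\omega_t+\zeta_{t+1}),\qquad b_t=b^r(\theta_t)-\sum_i\lambda_{t,i}\,b^{c_i}(\theta_t).\tag{1}$$

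**Dedicated-critic methods.** Each signal has its own vector $\omega_t^x$, updated as in (1) with $b^x(\theta_t)$ in place of $b_t$ and with noise $\zeta^x_{t+1}$. The actor uses $\omega_t=\omega_t^r-\sum_i\lambda_{t,i}\,\omega_t^{c_i}$.

In either design, the critic error is $e_t=\omega_t-\omega_t^\star$. The actor-gradient bias is the difference between the expected gradients computed with $\omega_t$ and with $\omega_t^\star$:

$$B_t=\mathbb E\big[\nabla_\theta\log\pi_{\theta_t}(a_t|s_t)\,\phi(s_t,a_t)^\top e_t\,\big|\,\mathcal F_t\big].\tag{2}$$

## 4. Theoretical Analysis: Why One Contraction Suffices

Unmarked norms are Euclidean or operator norms. Inequalities between random quantities hold almost surely, and the constants in the assumptions are positive and deterministic.

**Assumption 4.1** (Stepsizes). The stepsizes are deterministic and positive, with $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

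**Assumption 4.2** (Scores, features and multipliers). We have $\|\nabla_\theta\log\pi_{\theta_t}(a_t|s_t)\|\le G$ and $\|\phi\|\le L_\phi$. The multipliers stay in a compact set $\Lambda\subset\mathbb R^m_{\ge0}$.

**Assumption 4.3** (Noise). All iterates at time $t$ are $\mathcal F_t$-measurable. The noise of each critic satisfies $\mathbb E[\zeta_{t+1}|\mathcal F_t]=0$ and $\mathbb E[\|\zeta_{t+1}\|^2|\mathcal F_t]\le\sigma^2$.

**Assumption 4.4** (Standing bounds). We have $A(\theta)\succeq\mu I$, meaning $v^\top A(\theta)v\ge\mu\|v\|^2$ for all $v$. For all $t$, $x$ and $i$,

$$\|\omega^x(\theta_{t+1})-\omega^x(\theta_t)\|\le L\|\theta_{t+1}-\theta_t\|,\qquad\|\omega^{c_i}(\theta_t)\|\le M,$$

$$\|\theta_{t+1}-\theta_t\|\le V_\theta\alpha_t,\qquad\|\lambda_{t+1}-\lambda_t\|_1\le V_\lambda\beta_t.$$

These conditions all come from Yang et al. (2026). The last four bounds appear in the text of their Section 4.1, where they define the constants of the theorem. Appendix B shows that $L$ and $M$ exist automatically in the finite model. We omit their further requirements $\sum_t\eta_t^2<\infty$, $\alpha_t/\eta_t\to0$ and $\beta_t/\eta_t\to0$. We take the initial errors to be square-integrable, as they are for any deterministic start; Remark 4.10 shows that integrability is enough.

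The definition of $A$ gives $\|A_t\|\le K:=2L_\phi^2$, and hence $\mu\le K$. Put

$$\bar\lambda_i=\max_{\lambda\in\Lambda}\lambda_i,\qquad C_\theta=\Big(1+\sum_i\bar\lambda_i\Big)LV_\theta,\qquad C_\lambda=MV_\lambda.$$

### 4.1. The Mixed Critic

Since $b_t=A_t\omega_t^\star$, subtracting $\omega_{t+1}^\star$ from (1) gives exactly

$$e_{t+1}=(I-\eta_tA_t)e_t+\eta_t\zeta_{t+1}+\Delta_t,\tag{3}$$

where $\Delta_t=\omega_t^\star-\omega_{t+1}^\star$. We split this drift as Yang et al. do. With $\Delta_t^x=\omega^x(\theta_t)-\omega^x(\theta_{t+1})$,

$$\Delta_t=\Delta_t^r-\sum_i\lambda_{t,i}\Delta_t^{c_i}+\sum_i(\lambda_{t+1,i}-\lambda_{t,i})\,\omega^{c_i}(\theta_{t+1}).$$

Assumption 4.4 gives $\|\Delta_t^x\|\le LV_\theta\alpha_t$, and so

$$\|\Delta_t\|\le C_\theta\alpha_t+C_\lambda\beta_t.\tag{4}$$

**Lemma 4.5** (Tracking error). *Under Assumptions 4.1–4.4, let an adapted sequence $e_t$ with $\mathbb E\|e_0\|^2<\infty$ satisfy (3), where $\Delta_t$ is any random vector of norm at most a deterministic $\delta_t$. Put $\rho=\limsup_t\delta_t/\eta_t$. Then*

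$$\limsup_{t\to\infty}\mathbb E\|e_t\|\le\rho/\mu.$$

*Proof.* We may assume $\rho<\infty$. Fix $R>\rho/\mu$, and put $u_t=(\mathbb E\|e_t\|^2)^{1/2}$ and $\kappa=K^2+\sigma^2/R^2$. Then

$$\begin{aligned}
u_{t+1}&\le\sqrt{(1-2\mu\eta_t+K^2\eta_t^2)\,u_t^2+\sigma^2\eta_t^2}+\delta_t\\
&\le\Big(\sqrt{1-2\mu\eta_t+\kappa\eta_t^2}+\frac{\delta_t}{R}\Big)\max\{u_t,R\}\\
&\le\Big(1-\eta_t\Big[\mu-\frac{\delta_t}{R\eta_t}-\frac{\kappa\eta_t}{2}\Big]\Big)\max\{u_t,R\}.
\end{aligned}\tag{5}$$

For the first line, remove $\Delta_t$ by the triangle inequality in $L^2$ and expand the remaining square. The noise cross term has mean zero because $(I-\eta_tA_t)e_t$ is $\mathcal F_t$-measurable and, inductively, square-integrable. The second line uses $1\le\max\{u_t,R\}/R$ and the fact that the coefficient of $u_t^2$ is at least $(1-\mu\eta_t)^2\ge0$. The third uses $\sqrt{1+y}\le1+y/2$.

The square bracket has lower limit $\mu-\rho/R>0$, so it is at least some $c>0$ from some time $T$ on. For $t\ge T$, therefore, $u_{t+1}\le\exp(-c\eta_t)\max\{u_t,R\}$. By induction,

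$$u_t\le\max\Big\{R,\ u_T\exp\Big(-c\sum_{s=T}^{t-1}\eta_s\Big)\Big\}.\tag{6}$$

Since $\sum_s\eta_s=\infty$, we have $\mathbb E\|e_t\|\le u_t\le R$ for all large $t$. Let $R\downarrow\rho/\mu$. $\square$

**Theorem 4.6** (Mixed-critic bias; Theorem 4.7 of Yang et al.). *Under Assumptions 4.1–4.4, the mixed critic satisfies*

$$\limsup_{t\to\infty}\mathbb E\|B_t\|\le GL_\phi\left(\frac{C_\lambda}{\mu}\limsup_{t\to\infty}\frac{\beta_t}{\eta_t}+\frac{C_\theta}{\mu}\limsup_{t\to\infty}\frac{\alpha_t}{\eta_t}\right).\tag{7}$$

*Proof.* By (2) and Assumption 4.2, $\|B_t\|\le GL_\phi\|e_t\|$. By (3) and (4), Lemma 4.5 applies with $\delta_t=C_\theta\alpha_t+C_\lambda\beta_t$. $\square$

The proof works with any constants for which (4) holds, including those in equation (20) of Yang et al. Nothing is lost in the constants.

*Remark* 4.7 (One reward critic and one aggregated cost critic). In this design the targets are $\omega^r(\theta_t)$ and $\sum_i\lambda_{t,i}\omega^{c_i}(\theta_t)$. Their drifts are at most $LV_\theta\alpha_t$ and $(C_\theta-LV_\theta)\alpha_t+C_\lambda\beta_t$. Applying Lemma 4.5 to each critic and adding gives (7) again.

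### 4.2. Dedicated Critics

A dedicated target does not involve $\lambda$, so only the policy part of the drift remains.

**Theorem 4.8** (Dedicated-critic bias; Theorem 4.9 of Yang et al.). *Under Assumptions 4.1–4.4, dedicated critics satisfy*

$$\limsup_{t\to\infty}\mathbb E\|B_t\|\le GL_\phi\,\frac{C_\theta}{\mu}\limsup_{t\to\infty}\frac{\alpha_t}{\eta_t}.$$

*Proof.* Each error $e_t^x=\omega_t^x-\omega^x(\theta_t)$ satisfies (3) with noise $\zeta_{t+1}^x$ and drift $\Delta_t^x$. Since $e_t=e_t^r-\sum_i\lambda_{t,i}e_t^{c_i}$,

$$\mathbb E\|B_t\|\le GL_\phi\Big(\mathbb E\|e_t^r\|+\sum_i\bar\lambda_i\,\mathbb E\|e_t^{c_i}\|\Big).$$

Apply Lemma 4.5 to each term with $\delta_t=LV_\theta\alpha_t$. $\square$

This completes both proofs. Inequality (5) has two further consequences, valid for either design.

*Remark* 4.9 (Constant steps). Inequality (5) does not use $\eta_t\to0$. Suppose $\eta_t=\eta\le\mu/(2K^2)$ and $\delta_t=\delta$, and take $R=\max\{4\delta/(\mu\eta),\ \sigma\sqrt{2\eta/\mu}\}$. The square bracket is then at least $\mu/4$, so $u_t\le\max\{R,\ u_0\exp(-\mu\eta t/4)\}$ for every $t$. The noise and drift terms have the same orders as in Cutler et al. (2023, Theorem 3).

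*Remark* 4.10 (Integrable initial error). If only $\mathbb E\|e_0\|<\infty$, define $u_t$ using $\mathbb E[\,\cdot\,|\mathcal F_0]$. Then (5) and (6) hold with the same deterministic $c$ and $T$. By (5), $u_T\le C\max\{\|e_0\|,R\}$ for a deterministic $C$, so $u_T$ is integrable. Taking expectations in (6) gives $\mathbb E\|e_t\|\le R+o(1)$, and all three results follow as before.

## 5. Conclusion

Both bias theorems follow from one contraction of the root-mean-square error above a threshold. The architecture enters only through the speed of the critic's target, which fixes how low the threshold can be set. Mixing the signals adds $C_\lambda\beta_t$ to the bound on that speed, and this accounts for the whole difference between the two guarantees.

## Impact Statement

This work is mathematical and involves no experiments or data. Its bounds concern gradient bias and do not certify the safety of a deployed policy.

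## A. Limitations

Like the original theorems, ours concern linear critics with martingale-difference noise. They are upper bounds, so they do not show that a mixed critic is worse on a given problem. Under full timescale separation both right-hand sides vanish, as Yang et al. note in their Remark O.1.

The constant in Lemma 4.5 cannot be improved. In one dimension, take $A_t=\mu$, $\zeta_{t+1}=0$, $\Delta_t=\rho\eta_t$ and $e_0=\rho/\mu$. Then $e_t=\rho/\mu$ for all $t$. This is the translating example of Madden et al. (2021) with variable steps.

## B. Uniform Constants in the Finite Model

Yang et al. obtain $L$ and $M$ from local Lipschitz continuity, which suffices when $\theta_t$ stays in a fixed compact set. The following proposition, which Section 4 does not use, supplies them without compactness. It is a differential form of the entrywise perturbation bound of O'Cinneide (1993).

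**Proposition B.1.** *Suppose there are $n$ state–action pairs, $\|\phi\|\le L_\phi$, and all signals are bounded in absolute value by $X$. Suppose that for all $\theta\in\mathbb R^p$ the state–action chain is irreducible, $A(\theta)\succeq\mu I$, and $\pi_\theta$ is positive and $C^1$ with score bounded by $G$. Then every $\omega^x(\cdot)$ is bounded by $M=L_\phi X/\mu$ and is Lipschitz with constant $L=2nG(L_\phi X+KM)/\mu$.*

*Proof.* The bound $M$ follows from $\|A^{-1}\|\le1/\mu$ and $\|b^x\|\le L_\phi X$.

The Markov chain tree theorem (Anantharam & Tsoucas, 1989) states that a finite irreducible chain has stationary law $W(z)/\sum_yW(y)$. Here $W(z)$ is the sum, over spanning trees directed towards $z$, of the product of the $n-1$ transition probabilities on the tree.

Each nonzero transition probability $P(s'|s,a)\pi_\theta(a'|s')$ has logarithmic gradient of norm at most $G$. Such bounds add under products and quotients, and are preserved by sums of positive functions. The law $\nu_\theta$ of a stationary transition therefore satisfies $\|\nabla_\theta\nu_\theta(z,z')\|\le2nG\,\nu_\theta(z,z')$. Summing over $(z,z')$ shows that $A$ is $2nGK$-Lipschitz and $b^x$ is $2nGL_\phi X$-Lipschitz. The value of $L$ now follows from

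$$A(\theta')\big(\omega^x(\theta')-\omega^x(\theta)\big)=b^x(\theta')-b^x(\theta)-\big(A(\theta')-A(\theta)\big)\omega^x(\theta).\qquad\square$$

## C. Two Steps of the Original Proof

Inequality (5) also replaces two estimates in Appendix D of Yang et al. (2026) that do not hold as written. Their theorems are unaffected, as Section 4 shows.

**Noise.** Their equation (22) asserts $\mathbb E[\eta_t\|\zeta_{t+1}\|]=O(\eta_t^2)$. For random signs $\zeta_{t+1}=\pm1$, the left side equals $\eta_t$. Using the valid bound $\sigma\eta_t$ in their recursion leaves an extra $\sigma/\mu$ in the limit. In (5) the noise cross term vanishes before the square root is taken, which yields the second-order term.

**Contraction.** Their equation (18) asserts $\|(I-\eta A)v\|\le(1-\mu\eta)\|v\|$. This holds for symmetric $A\succeq\mu I$ and small $\eta$, but temporal-difference matrices need not be symmetric. For $A=\left(\begin{smallmatrix}\mu&1\\-1&\mu\end{smallmatrix}\right)$, we have $\|(I-\eta A)v\|^2=\big((1-\mu\eta)^2+\eta^2\big)\|v\|^2$. The term $K^2\eta_t^2$ in (5) covers this case.
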